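# Exact Cutoff Bounds for Partially Observable Stochastic Shortest-Path Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially observable stochastic shortest-path game (POSSPG) can be approximated by optimizing its first $k$ stages and playing uniformly afterwards. Tomášek et al. bounded the resulting error by $O(1/k)$, assuming strictly positive costs and a perfectly informed adversary. We strengthen this theorem and delimit its scope: (1) we determine the exact worst-case error at every depth, which decays geometrically; (2) we show that the same bound holds when both players have private observations, and that it yields near-optimal strategies for both; (3) for an informed adversary, we prove geometric convergence with costs of both signs, provided the values are finite and no end component admits zero mean cost; and (4) we show that without the end-component condition the value cannot be approximated by any algorithm, even for nonnegative costs.

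## 1 Introduction

In the stochastic shortest-path (SSP) problem [Bertsekas and Tsitsiklis, 1991], an agent pays undiscounted costs until it reaches a goal. The model has been extended to adversarial environments [Patek and Bertsekas, 1999] and to imperfect sensors [Hansen, 2011; Horák *et al.*, 2018]. [Tomášek *et al.*, 2021] combined the two extensions in POSSPGs, building on one-sided partially observable stochastic games [Horák *et al.*, 2017].

Their algorithm solves *$k$-cutoff games*, in which the agent must play uniformly after stage $k$. Let $c>0$ be the smallest stage cost, let $u(b)$ be the worst-case cost of uniform play from belief $b$, and let $U=\max_b u(b)$. Their main theorem bounds the cutoff error by $Uu(b)/(ck)$. Precision $\varepsilon$ is therefore guaranteed at a depth that can be as large as $U^2/(c\varepsilon)$. A journal version [Tomášek *et al.*, 2024] adds an algorithm with growing discount factors; our comparisons refer to the conference statement.

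For a single agent, geometric rates are known. [Lincoln and Rantzer, 2006] prove one for value iteration when the cost-to-go is at most a constant times the stage cost. [Hansen, 2011] derives geometric convergence and residual bounds for SSPs, also under partial observability. For fully observable SSPs with optimal costs at most $B$, [Chen *et al.*, 2021, Lemma 1] show that horizon $(4B/c)\ln(2B/\varepsilon)+1$ approximates the value. We borrow from these works the idea that bounded continuation costs force quick termination. They treat no adversary and do not determine the worst-case cutoff error.

We determine this error exactly as a function of $k$, $c$, $U$, the optimal-cost bound $B\le U$ and the initial value (Theorems 1 and 2). In particular, depth
$$\lceil B/c\rceil+\lceil (B/c)\ln(U/\varepsilon)\rceil$$
suffices, so both $1/\varepsilon$ and $U$ enter only logarithmically. The proof uses no belief updates and applies to two-sided partial observability.

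We then replace positive costs by *divergence*, a stochastic analogue of a condition that [Busatto-Gaston *et al.*, 2017] use for deterministic perfect-information games. Now either player may profit from prolonging the play, and the agent need not know which one does. The cutoff error still decays geometrically (Theorem 3). Finally, we show that divergence cannot simply be dropped (Theorem 4).

## 2 Partially Observable Stochastic Games (POSGs)

A game is a tuple $G=\langle S,A_1,A_2,O_1,O_2,T,C,b\rangle$ with finite sets of states, actions and observations. The state $s_0$ is drawn from $b$, and player 2 (P2) sees a fixed, possibly constant, function of it. In stage $t\ge1$ the players simultaneously choose $a=(a_1,a_2)$, and player 1 (P1) pays $C_t=C(s_{t-1},a)$ to P2. The next state and two private observations are drawn from $T(o_1,o_2,s_t\mid s_{t-1},a)$. We also write $T$ for its marginals.

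A strategy $\sigma_i$ maps what player $i$ has seen and played to a distribution on $A_i$. The game is *one-sided* if P2 sees the whole history, including $s_0$. P1 minimizes
$$J_b(\sigma_1,\sigma_2)=\liminf_{n\to\infty}\mathbb E\sum_{t=1}^nC_t,$$
and we put $W^*(b)=\inf_{\sigma_1}\sup_{\sigma_2}J_b$. The game *has a value* if this equals $\sup_{\sigma_2}\inf_{\sigma_1}J_b$. We identify a state with the belief concentrated on it. As we use costs, $W^*$ is the negative of $V^*$ in [Tomášek *et al.*, 2021].

For a terminal cost $g:S\to\mathbb R$, let $G_k^g$ be the $k$-stage game with payoff
$$J_b^{k,g}=\mathbb E\Big[\sum_{t=1}^kC_t+g(s_k)\Big].$$
This game is finite and has perfect recall. It therefore has a value $W_k^g(b)$ and optimal strategies.

## 3 Partially Observable Stochastic Shortest-Path Games (POSSPGs)

A POSSPG is a POSG with a set $S_G$ of absorbing, cost-free goal states, subject to one assumption:

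- *Uniform play by P1 reaches $S_G$ almost surely from every state, even against a perfectly informed opponent.*

This follows from the assumptions of [Tomášek *et al.*, 2021]. An informed opponent of uniform play faces a Markov decision process (MDP) in which all policies terminate. By [Bertsekas and Tsitsiklis, 1991], its value $u$ is finite, vanishes on $S_G$, and satisfies
$$u(s)=\max_{a_2}\frac1{|A_1|}\sum_{a_1}\Big[C(s,a_1,a_2)+\sum_{s'}T(s'\mid s,a_1,a_2)u(s')\Big].\tag{1}$$
We write $u(b)=\sum_sb(s)u(s)$. Initial mass on $S_G$ only rescales all payoffs, so we assume $b(S_G)=0$. For a fixed strategy profile, $m_t=\mathbb P[s_t\notin S_G]$ is the survival probability. It is nonincreasing in $t$.

### 3.1 $k$-cutoff Game

The $k$-cutoff game is $G_k=G_k^u$, with value $W_k=W_k^u$. We first record a form of [Tomášek *et al.*, 2021, Proposition 1].

**Proposition 1.** *Let $\sigma_1'$ follow $\sigma_1$ for $t$ stages and then play uniformly. For all $\sigma_2$ and $k\ge t$,*
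$$J_b(\sigma_1',\sigma_2)\le J_b^{k,u}(\sigma_1',\sigma_2)\le J_b^{t,u}(\sigma_1,\sigma_2).$$
*Hence $W^*(b)\le W_k(b)\le u(b)$.*

*Proof.* By (1), the middle term is nonincreasing in $k\ge t$. Its limit is the left term, because $\mathbb E\,u(s_k)\to0$. For the last claim, take $t=k$ with $\sigma_1$ optimal in $G_k$, and then take $t=0$. □

For $0<c\le B\le U$, we call a POSSPG a *$(c,B,U)$-game* if

- $C\ge c$ outside $S_G$,
- $u\le U$, and
- P1 has a strategy $\rho$ with $J_s(\rho,\sigma_2)\le B$ for all $s$ and $\sigma_2$.

The choice $B=U$ is always allowed. In a one-sided game one may take $B=\sup_bW^*(b)$. To see this, apply the minimax theorem to the $n$-stage game with zero terminal cost in which P2 chooses $s_0$. P1 obtains a strategy whose $n$-stage cost is at most $B$ from every state. A pointwise limit of a subsequence of these strategies is a suitable $\rho$.

For $j\ge0$ and $k\ge1$, define
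$$y_j=U\big(1-(1-c/U)^{j+1}\big),\qquad x_j=\min\{B,y_j\},\qquad \kappa_k=\Big(\frac Uc-1\Big)\prod_{j=1}^{k-1}\Big(1-\frac c{x_j}\Big).$$
The sequence $y_j$ is nondecreasing and starts at $y_0=c$. With $q=1-c/U$ we have $y_j-c=qy_{j-1}$ and $U-y_j=q(U-y_{j-1})$. Therefore $(U/y_{j-1}-1)(1-c/y_j)=U/y_j-1$, and induction gives
$$\kappa_{j+1}\le U/y_j-1,\quad\text{with equality if }y_j\le B.\tag{2}$$

**Theorem 1.** *Let $G$ be a $(c,B,U)$-game, not necessarily one-sided, and let $k\ge1$. Then*
$$0\le W_k(b)-W^*(b)\le\min\big\{U-W^*(b),\ \kappa_k\,(W^*(b)-c)\big\}.$$
*Moreover, let $\sigma_2$ be optimal in $G_k$ and arbitrary after stage $k$, and put $w=\inf_{\sigma_1}J_b(\sigma_1,\sigma_2)$. Then $W_k(b)-w\le\kappa_k(w-c)$.*

*Proof.* Since $w\le W^*(b)$, the first claim follows from the second and Proposition 1. Rescale costs so that $c=1$.

P1's strategies form a compact set under pointwise convergence. On it, $J_b(\cdot,\sigma_2)$ is an increasing limit of continuous functions and hence lower semicontinuous. So P1 has a best response $\sigma_1$ to $\sigma_2$ in the infinite game. Under $(\sigma_1,\sigma_2)$, let
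$$r_t=\mathbb E\sum_{i>t}C_i,\qquad d=W_k(b)-w.$$
Then $r_0=w$ and $m_0=1$. We use three facts.

1. $0\le r_{t+1}\le r_t-m_t$. Indeed, every stage outside $S_G$ costs at least 1.
2. $r_t\le Bm_t$. Suppose P1 starts $\rho$ afresh after stage $t$. Given the full history up to that point, P2's continuation is a strategy in the game started at $s_t$. The remaining cost is thus at most $B$, and it is zero if $s_t\in S_G$. This deviation cannot improve on $\sigma_1$.
3. $d\le Um_t-r_t$ for $t\le k$. Suppose P1 switches to uniform play after stage $t$. Optimality of $\sigma_2$ in $G_k$ and Proposition 1 give $W_k(b)\le J_b^{t,u}(\sigma_1,\sigma_2)\le r_0-r_t+Um_t$.

We prove by induction that
$$d\le\kappa_j\,r_{k+1-j}\qquad(1\le j\le k).\tag{3}$$
For $j=1$, facts 3 and 1 give $d\le Um_k-r_k\le(U-1)r_k$.

Assume (3) for some $j<k$ and put $t=k-j$. If $r_t\le x_jm_t$, then fact 1 gives
$$d\le\kappa_jr_{t+1}\le\kappa_j(1-1/x_j)r_t=\kappa_{j+1}r_t.$$
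If $r_t>x_jm_t$, then fact 2 forces $x_j<B$, so $x_j=y_j$. Fact 3 and the equality case of (2) give
$$d\le Um_t-r_t\le(U/y_j-1)r_t=\kappa_{j+1}r_t.$$
This proves (3). Taking $j=k$ yields $d\le\kappa_kr_1\le\kappa_k(w-1)$. □

By (2) and Bernoulli's inequality, $\kappa_k\le q^k/(1-q^k)\le(U-c)/(ck)$. Theorem 1 thus improves on the bound $Uu(b)/(ck)$ at every depth.

**Corollary 1.** *Every $(c,B,U)$-game has a value. With $n=\lceil B/c\rceil$ and $k\ge n$,*
$$W_k(b)-W^*(b)\le U(1-c/B)^{k-n}.$$
*If $0<\varepsilon\le U$ and $k\ge K=n+\lceil(B/c)\ln(U/\varepsilon)\rceil$, then optimal strategies of $G_k$ are $\varepsilon$-optimal in $G$ when P1 continues uniformly and P2 continues arbitrarily.*

*Proof.* Bernoulli's inequality gives $x_j\le(j+1)c$. Hence the factors $1-c/x_j$ with $1\le j<n$ have product at most $1/n$. Each of the other $k-n$ factors is at most $1-c/B$. Since $w\le B\le nc$, Theorem 1 gives $W_k(b)-w\le U(1-c/B)^{k-n}$. This tends to zero and is at most $\varepsilon$ for $k\ge K$. Finally, P1 guarantees $W_k(b)$ by Proposition 1, and P2 guarantees $w$. □

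### 3.2 Tightness of the Bound

We now show that Theorem 1 describes exactly the possible pairs of true value and cutoff value.

**Theorem 2.** *Let $k\ge1$ and $0<c\le B\le U$. A pair $(w,z)$ equals $(W^*(b),W_k(b))$ in some $(c,B,U)$-game if and only if*
$$c\le w\le B,\qquad w\le z\le\min\{U,\ w+\kappa_k(w-c)\}.$$
*The game can be chosen fully observable, with one action for P2 and cost exactly $c$ outside $S_G$.*

*Proof.* Necessity follows from Theorem 1. For sufficiency let $c=1$. Let $R_k$ be the displayed region, and let $R_0=\{(w,z):1\le w\le B,\ w\le z\le U\}$.

For each $(w,z)\in R_j$ we build a chain of states $e_j,\dots,e_0$. From $e_i$ with $i\ge1$, the play moves to $e_{i-1}$ or to the goal, regardless of the action. At every state, the pair (optimal cost, uniform cost) will lie in $R_0$. At $e_j$ it will be $(w,z)$.

For $j=0$, give P1 $\lceil U\rceil+1$ actions. The first reaches the goal with probability $1/w$, and the others with probability $p$. Otherwise the play stays at $e_0$. Since $1\le w\le z\le U$, we can choose $p\in[0,1/w]$ so that the average success probability is $1/z$.

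For $j\ge1$, put $\lambda=(z-1)/(w-1)$, or $\lambda=1$ if $w=z=1$. Then $1\le\lambda\le1+\kappa_j$. Let
$$w'=\min\{B,U/\lambda\},\qquad z'=\lambda w'.$$
By (2), $U/\lambda\ge y_{j-1}$. Thus $w'\ge x_{j-1}\ge1$ and $(w',z')\in R_0$. If $j\ge2$, then also
$$\lambda-1\le\kappa_{j-1}(1-1/x_{j-1})\le\kappa_{j-1}(1-1/w').$$
Multiplying by $w'$ shows that $(w',z')\in R_{j-1}$.

Take the chain for $(w',z')$, and let $e_j$ enter it with probability $(w-1)/w'$. This is at most 1, because $w-1\le B$ and $\lambda(w-1)=z-1\le U$. The optimal and uniform costs at $e_j$ are then $w$ and $z$.

Always playing the first action is optimal from every state and serves as $\rho$. From $e_k$, no action matters in the first $k$ stages, so $W_k(e_k)=u(e_k)=z$. □

One fixed game already exhibits the geometric rate at all depths. It has one non-goal state and two actions. The first costs $c$ and reaches the goal with probability $c/B$. The second costs $U+cU/B-c\ge U$ and reaches the goal surely. Then $u=U$, $W^*=B$ and $W_k=c+(1-c/B)W_{k-1}$, so
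$$W_k-W^*=(U-B)(1-c/B)^k.\tag{4}$$

### 3.3 Costs of Both Signs

We now allow arbitrary real costs and write $\|C\|=\max|C|$. Consider the MDP whose actions are the pairs $a=(a_1,a_2)$, and let $X$ be the set of pairs $(s,a)$ with $s\notin S_G$.

An *end component* is a nonempty subset of $X$ whose transitions stay within its states and connect them strongly. Maximal end components (MECs) have disjoint state sets [de Alfaro, 1997]. A *circulation* is a distribution $\mu$ on $X$ such that
$$\sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)T(s'\mid s,a)\qquad\text{for all }s'\notin S_G.$$
It is a stationary distribution of the Markov chain it induces. Splitting that chain into recurrent classes writes $\mu$ as a convex combination of circulations, each supported in one MEC.

We call $G$ *divergent* if no circulation supported in a single MEC has mean cost zero. Linear programming can test this condition. By convexity, the mean costs of all circulations in one MEC then share a sign. Let $\chi(s)\in\{+1,-1\}$ be the sign of the MEC containing $s$. Put $\chi=+1$ on the other non-goal states and $\chi=0$ on $S_G$.

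Games with positive costs are divergent. Divergence also permits zero costs, negative costs, and entire components in which P1 profits from staying.

**Proposition 2.** *In a divergent game there are $\gamma>0$, $D\ge0$ and $N\ge1$ such that, from every state, for every $n$ and under every history-dependent choice of joint actions,*
$$\mathbb E\sum_{t=1}^n\big(\chi(s_{t-1})C_t-\gamma|\chi(s_{t-1})|\big)\ge-D,\qquad \mathbb E\,\big|\{t:\chi(s_t)\ne\chi(s_{t-1})\}\big|\le N.$$

*Proof.* Suppose $f:X\to\mathbb R$ has nonnegative mean under every circulation. By Farkas' lemma, there is $\psi:S\to\mathbb R$, zero on $S_G$, with
$$f(s,a)\ge\psi(s)-\sum_{s'}T(s'\mid s,a)\psi(s').$$
Extend $f$ by zero to $S_G$. By telescoping, its expected partial sums are at least $-2\max|\psi|$.

Apply this first to $f=\chi C-\gamma$, where $\gamma$ is the least mean of $\chi C$ over circulations. This number is positive by the decomposition above and compactness; take $\gamma=1$ if there is no circulation. Then apply it to $f(s,a)=-\sum_{s':\chi(s')\ne\chi(s)}T(s'\mid s,a)$, which vanishes on every MEC. □

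For the rest of this subsection, $G$ is one-sided and divergent, and $W^*(s)>-\infty$ for all $s$. Fix $M\ge1+\max_s\max\{|u(s)|,|W^*(s)|\}$ and set
$$L=\Big\lceil\frac{28M+2D}{\gamma}\Big\rceil,\qquad\Lambda=N\Big(2+\frac{4\|C\|}{\gamma}\Big),\qquad H=\lceil2\Lambda\rceil L.$$
Let $\ell$ be the terminal cost equal to $-M$ outside $S_G$ and to $0$ on $S_G$.

Bounded expected cost no longer implies quick termination, since gains and losses can cancel. We therefore bound continuation costs in absolute value, using the optimality of both players.

**Proposition 3.** *If $\ell\le g\le u$, then every equilibrium of $G_k^g$ has $m_k\le2^{-\lfloor k/H\rfloor}$.*

*Proof.* Let $h_t$ be the full history after $t$ stages, and let
$$Z_t=\mathbb E\Big[\sum_{i=t+1}^kC_i+g(s_k)\,\Big|\,h_t\Big].$$
This is zero if $s_t\in S_G$. P2 observes $h_t$. At every history of positive probability, his continuation must therefore be a best response to P1's continuation. With Proposition 1 this gives
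$$Z_t\ge W_{k-t}^g(s_t)\ge W_{k-t}(s_t)-2M\ge W^*(s_t)-2M\ge-3M.$$
P1 cannot gain by switching to uniform play after stage $t$. Since $g\le u$, Proposition 1 gives $\mathbb EZ_t\le\mathbb E\,u(s_t)\le Mm_t$. Combining the two bounds,
$$\mathbb E|Z_t|=\mathbb EZ_t+2\,\mathbb E\max\{-Z_t,0\}\le7Mm_t.$$
For $t+L\le k$ it follows that
$$\mathbb E\Big[\chi(s_t)\sum_{i=t+1}^{t+L}C_i\Big]=\mathbb E\big[\chi(s_t)(Z_t-Z_{t+L})\big]\le14Mm_t.\tag{5}$$

Let $p_t$ be the probability that $\chi$ is not constant on $s_t,\dots,s_{t+L}$. Replacing $\chi(s_t)C_i$ by $\chi(s_{i-1})C_i$ changes the left side of (5) by at most $2\|C\|Lp_t$. With probability at least $m_t-p_t$, the whole block lies outside $S_G$. Applying Proposition 2 conditionally on $h_t$, we see that the left side of (5) is at least
$$\gamma L(m_t-p_t)-Dm_t-2\|C\|Lp_t.$$
Since $14M+D\le\gamma L/2$, we obtain $m_t\le(2+4\|C\|/\gamma)\,p_t$.

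Now let $t+H\le k$, and sum this inequality over the $\lceil2\Lambda\rceil$ consecutive blocks starting at $t$. The expected number of changes of $\chi$ after time $t$ is at most $Nm_t$. Hence
$$\lceil2\Lambda\rceil\,m_{t+H}\le\sum_{j=0}^{\lceil2\Lambda\rceil-1}m_{t+jL}\le\Lambda m_t,$$
so $m_{t+H}\le m_t/2$. □

**Theorem 3.** *Let $G$ be a one-sided divergent POSSPG with $W^*(s)>-\infty$ for all $s$. Then $G$ has a value, and for all $k\ge0$,*
$$W_k^\ell(b)\le W^*(b)\le W_k(b)\le W_k^\ell(b)+2M\,2^{-\lfloor k/H\rfloor}.$$

*Proof.* The middle inequality is Proposition 1. For the last one, we vary the terminal cost and differentiate the value, as in [Mills, 1956].

For $\theta\in[0,1]$, let $v(\theta)$ be the value of the $k$-stage game with terminal cost $\ell+\theta(u-\ell)$, and let $(\sigma_1^\theta,\sigma_2^\theta)$ be an equilibrium. The function $v$ is Lipschitz. For $\theta<\theta'$, the profile $(\sigma_1^\theta,\sigma_2^{\theta'})$ costs at most $v(\theta)$ in game $\theta$ and at least $v(\theta')$ in game $\theta'$. Therefore
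$$\frac{v(\theta')-v(\theta)}{\theta'-\theta}\le2M\,\mathbb P_{\sigma_1^\theta,\sigma_2^{\theta'}}[s_k\notin S_G].$$
Let $\theta'\downarrow\theta$ along a sequence on which $\sigma_2^{\theta'}$ converges. By continuity, the limit is optimal in game $\theta$. Proposition 3 gives $v'(\theta)\le2M2^{-\lfloor k/H\rfloor}$ wherever the derivative exists. Integrating over $[0,1]$ proves the last inequality.

It remains to show that P2 can guarantee $W_k^\ell(b)$ in the infinite game. Choose $h$ with $2M2^{-\lfloor h/H\rfloor}\le1/2$. The inequalities already proved give
$$W_h^\ell(s)\ge\ell(s)+\tfrac12\qquad(s\notin S_G),\tag{6}$$
because $W^*(s)\ge1-M$. Let P2 first play optimally in $G_k^\ell$. At each time $t_j=k+jh$, $j\ge0$, he starts an optimal strategy of $G_h^\ell$ for the current state.

Fix any $\sigma_1$. Conditioning on the full history at time $t_j$ and using (6),
$$J_b^{t_{j+1},\ell}\ge J_b^{t_j,\ell}+\tfrac12m_{t_j}.$$
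Since $\ell\le0$, for $t_j\le n<t_{j+1}$ we obtain
$$\mathbb E\sum_{t=1}^nC_t\ge W_k^\ell(b)+\frac12\sum_{i<j}m_{t_i}-h\|C\|m_{t_j}.$$
Either $m_{t_j}\to0$ or the sum diverges. In both cases $J_b\ge W_k^\ell(b)$. Letting $k\to\infty$ shows that the game has a value. □

We do not claim that the constant $H$ is optimal.

### 3.4 Non-divergent Games

Suppose P1 can wait for free or pay 1 to reach the goal. Then $W_k=1$ for all $k$, while $W^*=0$. So cutoff games can fail without divergence. We show that every other approximation algorithm fails as well.

Approximation is known to be undecidable for maximal reachability probabilities [Madani *et al.*, 2003] and for costs of both signs [Chatterjee *et al.*, 2016]. In our setting the costs are nonnegative and reaching the goal is not imposed as a constraint. The reduction must therefore make stalling expensive through the costs alone. It uses the numerical encoding of words from [Bertoni, 1974] and amplification by repetition as in [Freivalds, 1981; Gimbert and Oualhadj, 2010].

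**Theorem 4.** *Consider POSSPGs with rational data and nonnegative costs, in which P2 has one action and P1 observes only whether the goal has been reached. No algorithm distinguishes $W^*(b)\le1/2$ from $W^*(b)=1$.*

*Proof.* We reduce from the infinite Post correspondence problem. Given nonerasing morphisms $\phi_1,\phi_2:\Sigma^*\to\{1,2\}^*$, it is undecidable whether some infinite word $\omega$, called a solution, satisfies $\phi_1\omega=\phi_2\omega$ [Ruohonen, 1985; Finkel, 2015].

*Two functions on words.* For a word $z$ over $\{1,2\}$, let $[z]=\sum_iz_i4^{-i}$. For nonempty $w\in\Sigma^*$, put
$$P(w)=2[\phi_1w][\phi_2w]+16^{-|w|},\qquad Q(w)=[\phi_1w]^2+[\phi_2w]^2.$$
Then $1/8\le P(w)\le1$ and $P(w)-Q(w)=16^{-|w|}-([\phi_1w]-[\phi_2w])^2$. For $x=w_1\#\cdots w_n\#$ with $n\ge1$ and all $w_j$ nonempty, put
$$F_1(x)=\prod_jP(w_j),\qquad F_2(x)=\prod_jQ(w_j)+F_1(x)\sum_j2^{-18|w_j|}.$$
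Both functions are zero on all other words. We establish two facts.

1. *Without a solution, $F_2\ge\eta F_1$ for some $\eta>0$.* Suppose infinitely many $w$ had $P(w)>Q(w)$. A sequence of them would converge to an infinite word $\omega$ with $[\phi_1\omega]=[\phi_2\omega]$. Base-4 expansions with digits 1 and 2 are unique, so $\omega$ would be a solution. Hence all such $w$ have length at most some $n_0$. If $x$ has such a factor $w_j$, then $F_2(x)\ge2^{-18n_0}F_1(x)$. Otherwise $F_2(x)\ge F_1(x)$.

2. *With a solution, for every $i\ge64^{13}$ there is a word $\xi_i$ with $|\xi_i|\le i$, $F_1(\xi_i)\ge8^{-i}$ and $F_2(\xi_i)\le i^{-2}F_1(\xi_i)$.* Let $l=\lfloor\log_{64}i\rfloor\ge13$, and let $w$ be the prefix of length $l$ of a solution. Its two images agree in their first $l$ letters, so their values differ by at most $\frac23 4^{-l}$. Thus $Q(w)/P(w)\le1-\frac1216^{-l}$. The word $\xi_i=(w\#)^{32^l}$ has length at most $64^l\le i$, which also gives the bound on $F_1$. Finally,
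$$F_2(\xi_i)/F_1(\xi_i)\le\exp(-2^{l-1})+2^{-13l}\le2^{-12l-12}\le i^{-2}.$$

*Two automata.* The number $[\phi_\nu w]$ is the upper right entry of the product, over the letters $a$ of $w$, of the matrices
$$\begin{pmatrix}4^{-|\phi_\nu a|}&[\phi_\nu a]\\0&1\end{pmatrix}.$$
Functions computed by automata with nonnegative rational weights are effectively closed under sums, pointwise products, concatenation, and iteration of functions vanishing on the empty word [Berstel and Reutenauer, 2011]. Hence such automata compute $F_1$ and $F_2$. In particular, the second summand of $F_2$ is $(P\#)^*(P'\#)(P\#)^*$, where $P'(w)=2^{-18|w|}P(w)$.

Divide all initial, transition and final weights by a sufficiently large integer $\Gamma\ge2$, and send the missing probability to a rejecting sink. Read final weights as acceptance probabilities. We obtain probabilistic automata $\mathcal A_1,\mathcal A_2$ that accept $x$ with probabilities $f_\nu(x)=F_\nu(x)\Gamma^{-|x|-2}$. Note that $f_1\le1/4$.

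*The game.* Put $i_0=64^{13}+66\Gamma$ and $\delta=1/(132\,\Gamma^3(16\Gamma)^{i_0})$. A hidden fair coin selects one automaton. P1's actions are the letters of $\Sigma\cup\{\#\}$, which drive that automaton, together with *test* and *quit*.

- In $\mathcal A_1$, every action except *quit* costs $\delta$. A *test* leads to the goal with the acceptance probability of the current state, and otherwise restarts $\mathcal A_1$.
- In $\mathcal A_2$, letters are free. A *test* costs the acceptance probability of the current state and restarts $\mathcal A_2$.
- The action *quit* leads to the goal. It costs 0 in $\mathcal A_1$ and 2 in $\mathcal A_2$.

Uniform play terminates almost surely, and quitting at once costs 1. Every strategy is equivalent to a mixture of action sequences.

*No solution.* A sequence containing *quit* costs at least 1. Consider a sequence without it, and let $x^1,x^2,\dots$ be the finitely or infinitely many words it tests. If $\sum_jf_1(x^j)<\infty$, then with positive probability the play stays in $\mathcal A_1$ forever, at infinite cost. Otherwise the cost in $\mathcal A_2$ is $\sum_jf_2(x^j)=\infty$ by fact 1. Hence $W^*(b)=1$.

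*A solution exists.* P1 plays phases $i=i_0,i_0+1,\dots$. In phase $i$ he enters and tests $\xi_i$ a total of $\lceil32\Gamma/f_1(\xi_i)\rceil\le33\Gamma/f_1(\xi_i)$ times.

In $\mathcal A_2$, the total cost is at most $\sum_{i\ge i_0}33\Gamma i^{-2}\le33\Gamma/(i_0-1)\le1/2$.

In $\mathcal A_1$, each phase is survived with conditional probability at most $e^{-32\Gamma}\le1/(32\Gamma)$. By fact 2, phase $i$ has at most $(i+1)\cdot33\Gamma^3(8\Gamma)^i\le33\Gamma^3(16\Gamma)^i$ stages. The expected cost there is at most
$$\delta\sum_{i\ge i_0}33\Gamma^3(16\Gamma)^i(32\Gamma)^{-(i-i_0)}=\tfrac12.$$
Hence $W^*(b)\le1/2$. □

Theorem 3 also needs finiteness at every state, and not only at $b$. Take two copies of the game above, selected by another hidden fair coin. Add $3$ to all non-goal costs in one copy and $-3$ in the other. The new game is divergent and has the same payoffs from $b$, so its finite value cannot be approximated either.

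### 3.5 Solving POSSPGs

For positive costs, Corollary 1 can replace the depth limit in the algorithm of [Tomášek *et al.*, 2021]. Theorem 1 also provides a stopping test that uses only the cutoff value:
$$c+\frac{W_k(b)-c}{1+\kappa_k}\le W^*(b)\le W_k(b).$$
One may compute $\kappa_k$ with $B=U$ when no better bound is known.

For the games of Theorem 3, a valid $M$ need not be known in advance. Enumerate pairs of positive integers $(M',h)$ until (6) holds for the terminal cost equal to $-M'$ outside $S_G$. The proof of Theorem 3 shows that such a pair exists. Its last step, with $k=0$, shows that any such pair certifies $W^*(s)\ge-M'$ for all $s$. Then $M=1+\max\{M',\max_s|u(s)|\}$ is valid, and the value can be computed to any precision.

## 4 Numerical Comparison

Table 1 evaluates the depth formulas for unit minimum cost and $u(b)=U$. The last column is the least sufficient depth in the game of Equation (4), so no general guarantee can lie below it. The entries are worst-case depths and say nothing about measured running times.

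| $B$ | $U$ | $\varepsilon$ | [Tomášek *et al.*, 2021] | Corollary 1 | Required by (4) |
|---|---|---|---|---|---|
| 10 | $10^3$ | 1 | $10^6$ | 80 | 66 |
| 10 | $10^3$ | 0.01 | $10^8$ | 126 | 110 |
| 100 | $10^6$ | 0.01 | $10^{14}$ | 1943 | 1833 |

Table 1: Cutoff depth for precision $\varepsilon$.

## 5 Conclusion

We determined the exact worst-case error of cutoff games with positive costs, with one or two partially informed players. For one-sided games with finite values, geometric convergence extends to divergent costs of both signs. Without divergence, approximation is undecidable.

Two questions remain open here. The first is the optimal rate in divergent games. The second is which conditions give geometric convergence for costs of both signs when neither player observes the state, since our proof of Proposition 3 uses P2's perfect information.
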